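# A Short Proof of the Oracle Inequality for Regularized Wavelet Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof of the oracle inequality of Antoniadis and Fan for wavelet estimators with a nondecreasing concave penalty, under Gaussian noise and an equispaced design. Large coefficients are handled by one pointwise inequality and small coefficients by the fact that $\cosh x\ge1$. Neither the estimator nor its risk is differentiated. The proof covers the whole original range of thresholds, removes the unimodality condition on the penalty, and lowers the factor $2\log n+2\sqrt{\log n}$ to $2\log n+3/2$ for $n\ge2$. It applies to the thresholding rule that Antoniadis and Fan describe and to the global minimizer of the penalized criterion, each calibrated by its own threshold. An example shows that the two thresholds cannot be interchanged. The Besov rate for equispaced designs and the oracle bound for nonuniform designs follow.

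KEY WORDS: Besov balls; Concave penalty functions; Oracle inequalities; Penalized least squares; Thresholding; Wavelets.

## 1. INTRODUCTION

Wavelet thresholding performs almost as well as an oracle that knows which coefficients exceed the noise level. Donoho and Johnstone (1994) proved this for soft and hard thresholding. Antoniadis and Fan (2001), abbreviated AF, extended it to a large class of penalized least squares estimators.

Their main result is their Theorem 3, whose quantitative content is their Lemma 1. Let $Z\sim N(\theta,1)$, and let $\hat\theta(Z)$ be the rule with threshold $p_0$ derived from a penalty $p$, as recalled in Section 2. The penalty is assumed nonnegative, nondecreasing, and differentiable on $(0,\infty)$, with $p'$ nonincreasing, $p'(0+)>0$, and $-u-p'(u)$ strictly unimodal. The assertion is that

$$E\{\hat\theta(Z)-\theta\}^2\le\big(2\log n+2\sqrt{\log n}\big)\{c/n+\min(\theta^2,1)\}\tag{1.1}$$

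whenever $n\ge4$, $c\ge1$, $p_0>1.14$, and $p_0^2=2\log n-\log(1+d\log n)$ for some $d\in[0,c^2]$. Summing over coefficients gives the oracle inequality for the wavelet estimator.

The usual plan, which comes from Donoho and Johnstone and which we keep, is to bound the risk uniformly, near zero, and at zero. The work lies in the first two bounds, because the rule has no closed form and may be discontinuous. AF examine the sign of a cross term and then expand the risk to second order. She (2009), the closest later work known to us, argues by reduction to soft and hard thresholding, each of which needs its own risk analysis. Particular continuous rules have been treated with Stein's identity (Gao 1998; Zou 2006). Johnstone and Silverman (2004) and Jiang and Zhang (2013) study related classes of rules with data-driven thresholds.

Our proof rests on two observations. First, for a rule with threshold $t$, a mean $\theta\ge0$, and noise $\varepsilon=Z-\theta$, the error always lies between $\varepsilon-t$ and $\varepsilon_+=\max(\varepsilon,0)$. This bounds the risk by $t^2+3/2$. Second, the energy $z^2-\hat\theta(z)^2$ removed by the rule is even and nonnegative. Its expectation at mean $\theta$ is therefore at least $e^{-\theta^2/2}$ times its expectation at mean zero. This controls the risk near zero.

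Section 2 defines the estimators. Section 3 states the oracle inequality and the Besov rate, and Section 4 treats nonuniform designs. Section 5 gives two examples, and Section 6 compares the proof with earlier ones. The complete proof of the main theorem is in Appendixes A–C, and its consequences are proved in Appendixes D and E. No result of AF or of the other cited papers is assumed.

## 2. REGULARIZED WAVELET ESTIMATORS

Suppose that we observe $\mathbf Y\sim N(\mathbf f,I_n)$, where $\mathbf f$ holds the values of a regression function at equispaced points. Let $\mathbf W$ be an orthogonal wavelet transform, and put $\mathbf Z=\mathbf W\mathbf Y$ and $\boldsymbol\theta=\mathbf W\mathbf f$. Penalized least squares then separates into scalar problems with criterion

$$\ell(u)=(z-u)^2/2+p(|u|).\tag{2.1}$$

The regularization parameter is absorbed into $p$. Throughout, $p$ is nondecreasing and concave on $[0,\infty)$, with $p(0)=0$. Up to an additive constant, this includes every penalty allowed in (1.1).

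Two rules are associated with (2.1). We define them for $z\ge0$ and extend them as odd functions.

1. *The root rule.* For $p$ differentiable on $(0,\infty)$, let
$$p_0=\inf_{u>0}\{u+p'(u)\}.$$
The rule is zero for $z\le p_0$. For $z>p_0$, it is the largest solution of $u+p'(u)=z$.

2. *The global rule.* This is any measurable choice of a global minimizer of (2.1). Its threshold is
$$p_*=\inf_{u>0}\{u/2+p(u)/u\}.$$

The root rule is the one described in AF's Theorem 1 and Appendix A and used in their risk calculations. They identify it with the global rule. This is correct when the criterion is convex, as for the $L_1$ and SCAD penalties, but not in general. Indeed, (1.1) is false for the global rule if that rule is calibrated by $p_0$ (Section 5.1). We prove it for the root rule with threshold $p_0$ and for the global rule with threshold $p_*$.

## 3. ORACLE INEQUALITIES

### 3.1 Characterization of the Rules

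For $t\ge0$, call an odd measurable function $\delta$ a *$t$-rule* if it lies between soft and hard thresholding:

$$(z-t)_+\le\delta(z)\le zI(z\ge t)\qquad\text{for }z\ge0.\tag{3.1}$$

**Theorem 1.** Let $p$ be nondecreasing and concave, with $p(0)=0$.

1. If $p$ is differentiable on $(0,\infty)$, the root rule is a $p_0$-rule.
2. The global rule is a $p_*$-rule.

Result 1 is AF's envelope property, without their unimodality condition. The threshold $p_*$ and the subadditivity argument for result 2 come from Zhang and Zhang (2012). From here on, only (3.1) is used.

### 3.2 Risks of the Rules

Write $R(\theta)=E\{\delta(Z)-\theta\}^2$, where $Z\sim N(\theta,1)$.

**Lemma 1.** For every $t$-rule and every real $\theta$,

1. $R(\theta)\le t^2+3/2$;
2. $R(\theta)\le R(0)+5\theta^2/2$;
3. $R(0)\le(1+t\sqrt{2/\pi})\,e^{-t^2/2}$.

This lemma takes the place of AF's Theorem 2. They state result 2 with the constant 2, but $5/2$ is already below the logarithmic factor, so nothing is lost in the oracle inequality.

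### 3.3 The Main Theorem

For a rule $\delta$, define

$$\Lambda_{n,c}(\delta)=\sup_\theta\frac{R(\theta)}{c/n+\min(\theta^2,1)}.$$

The wavelet estimator is $\hat{\mathbf f}=\mathbf W^T\delta(\mathbf Z)$, with $\delta$ applied to each coordinate. The oracle keeps $Z_i$ exactly when $|\theta_i|>1$, so its average risk is

$$R_o(\mathbf f)=n^{-1}\sum_{i=1}^n\min(\theta_i^2,1).$$

**Theorem 2.** Let $n\ge2$ and $c\ge1$, and let $\delta$ be a $t$-rule with

$$2\log n-\log(1+c^2\log n)\le t^2\le2\log n.\tag{3.2}$$

Then

$$\Lambda_{n,c}(\delta)\le2\log n+3/2\tag{3.3}$$

and, for every $\mathbf f$,

$$n^{-1}E\|\hat{\mathbf f}-\mathbf f\|^2\le\Lambda_{n,c}(\delta)\{c/n+R_o(\mathbf f)\}.\tag{3.4}$$

Both conclusions also hold for *minimax thresholding*, that is, for a rule minimizing $\Lambda_{n,c}$ over any family of rules that contains a $\sqrt{2\log n}$-rule.

Condition (3.2) is exactly the range $0\le d\le c^2$ in (1.1), and $3/2<2\sqrt{\log n}$ for $n\ge2$. Theorems 1 and 2 therefore give AF's Lemma 1 and Theorem 3 with a smaller factor. The conditions $n\ge4$, $p_0>1.14$, and unimodality are not needed.

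### 3.4 Performance Over Besov Balls

Let $n=2^J$ and $\boldsymbol\beta=n^{-1/2}\mathbf W\mathbf f$. This vector consists of one scaling coefficient and levels $\boldsymbol\beta_j\in\mathbb R^{2^j}$, $0\le j<J$. Like AF, we express smoothness through these normalized coefficients. A ball of the Besov sequence space $B^r_{s,q}$ satisfies, for some constant $K$,

$$\|\boldsymbol\beta_j\|_s\le K2^{-j(r+1/2-1/s)}\qquad\text{for all }j.\tag{3.5}$$

**Theorem 3.** Fix $c\ge1$, $K>0$, $r>0$, and $0<s\le\infty$ with $r+1/2-1/s>0$. For the estimators of Theorem 2, including minimax thresholding,

$$n^{-1}E\|\hat{\mathbf f}-\mathbf f\|^2=O\big(n^{-2r/(2r+1)}\log n\big)$$

uniformly over (3.5).

This recovers AF's Theorem 4.

## 4. NONUNIFORM DESIGNS

Now let $\mathbf Y\sim N(\mathbf A\boldsymbol\theta,\sigma^2I_n)$, where $\mathbf A$ consists of $n$ rows of an $N\times N$ orthogonal matrix. Given a positive diagonal matrix $\mathbf D$ of Sobolev weights, put

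$$\mathbf T=\mathbf D\mathbf A^T(\mathbf A\mathbf D\mathbf A^T)^{-1},\qquad\boldsymbol\theta^*=\mathbf T\mathbf A\boldsymbol\theta,\qquad v_i=(\mathbf T\mathbf T^T)_{ii}.$$

AF's nonlinear regularized Sobolev interpolator thresholds each coordinate of $\mathbf T\mathbf Y$ in proportion to its standard deviation.

**Theorem 4.** Let $n\ge2$ and $c\ge1$, and let $t\ge0$ satisfy (3.2). If $\hat\theta_i$ is obtained by applying a $(t\sigma\sqrt{v_i})$-rule to $(\mathbf T\mathbf Y)_i$, then

$$n^{-1}E\|\mathbf A\hat{\boldsymbol\theta}-\mathbf A\boldsymbol\theta\|^2\le\frac{2\log n+3/2}{n}\sum_{i=1}^N\big\{c\sigma^2v_i/n+\min(\theta_i^{*2},\sigma^2v_i)\big\}.$$

This recovers AF's Theorem 5. Their Theorem 6, on Besov rates for nonuniform designs, needs a separate approximation argument and is not considered here.

## 5. EXAMPLES

### 5.1 The Two Thresholds Cannot Be Interchanged

Fix $t>0$, take $M>t$, and let $p(u)=\int_0^uM(1-x/t)_+\,dx$. The function $u+p'(u)$ strictly decreases on $(0,t)$ and strictly increases afterward. Thus all of AF's conditions on the penalty hold, and $p_0=t$ for every $M$.

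However, $u/2+p(u)/u$ is at least $M/2$ for $u\le t$. For $u\ge t$, it equals $u/2+Mt/(2u)\ge\sqrt{Mt}$. Hence $p_*\to\infty$ as $M\to\infty$. The risk of the global rule is at least $\theta^2P(|Z|<p_*)$, which tends to $\theta^2$ for each fixed $\theta$. Its maximum risk therefore has no bound in terms of $p_0$ alone.

### 5.2 The Constant 3/2

For $\theta\ge t>0$, consider the nondecreasing $t$-rule that uses soft thresholding for $|z|\le\theta+t/2$ and equals $z$ elsewhere. When $Z=\theta+\varepsilon\ge t$, its squared error is $(\varepsilon-t)^2+2t(\varepsilon-t/2)_+$. By dominated convergence, using (B.1) below, the risk of this rule at $\theta$ tends to

$$t^2+1+2tE(\varepsilon-t/2)_+\qquad\text{as }\theta\to\infty.$$

The last term is always positive, and it exceeds $.40$ at $t=1.2$. So the constant $3/2$ in Lemma 1, result 1, cannot be lowered to $1.4$.

## 6. OTHER APPROACHES

AF's route to (1.1) has four parts: a study of the zeros of $\ell'$ under unimodality, four risk bounds, a Taylor expansion with an estimate of $R''$ inside the last of these, and a case analysis of a ratio of risks. The Taylor step also needs repair. It starts from the identity $R'(\theta)=2\theta-2E\hat\theta(Z)$, which cannot hold for soft thresholding: the right side tends to $2t$ as $\theta\to\infty$, whereas $R$ is bounded. In the present proof, (B.1) replaces the analysis of the cross term and (B.2) replaces all differentiation of the risk.

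She (2009, Theorem 4.4 of the arXiv version) states a bound that implies $R(\theta)\le t^2+1$ for all nondecreasing $t$-rules with $t>1$. Section 5.2 shows that this is slightly too strong for the whole class. The loss of an intermediate rule is at most the larger of the soft and hard losses, but the same need not be true of risks. Our argument treats the intermediate rule directly and needs no risk formula for either extreme. Unlike arguments from Stein's identity, it is unchanged when the rule has jumps.

## APPENDIX A: PROOF OF THEOREM 1

*Result 1.* Only $z>p_0$ needs attention. A differentiable concave function has a continuous derivative, so $h(u)=u+p'(u)$ is continuous. It takes a value below $z$ and tends to infinity. Hence $h=z$ has a largest root $x>0$, and $h>z$ to its right. This root increases with $z$, so the rule is measurable.

We have $z-x=p'(x)\ge0$. For $u\le x$, concavity gives $h(u)\ge p'(x)=z-x$. For $u>x$, we have $h(u)>z>z-x$. Thus $0\le z-x\le p_0$, which proves (3.1).

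*Result 2.* Minimizers exist because $\ell$ is lower semicontinuous and tends to infinity. For $z\ge0$, any minimizer $x$ lies in $[0,z]$, because projecting an outside point onto that interval lowers $\ell$.

Concavity and $p(0)=0$ give $p(x+u)\le p(x)+p(u)$ for $u>0$. So $\ell(x)\le\ell(x+u)$ yields $z-x\le u/2+p(u)/u$, and therefore $z-x\le p_*$. If $x>0$, then $\ell(x)\le\ell(0)$ yields $z\ge x/2+p(x)/x\ge p_*$. This proves (3.1). ∎

## APPENDIX B: PROOF OF LEMMA 1

Write $Z=\theta+\varepsilon$, where $\varepsilon$ has the standard normal density $\phi$. Because $\delta$ is odd, we may assume that $\theta\ge0$.

*Result 1.* By (3.1), $z-t\le\delta(z)\le z_+$ for every real $z$. Hence $\varepsilon-t\le\delta(Z)-\theta\le\varepsilon_+$, and so

$$\{\delta(Z)-\theta\}^2\le(\varepsilon-t)^2+\varepsilon_+^2.\tag{B.1}$$

The right side has expectation $t^2+1+1/2$.

*Result 2.* Let $g(z)=z^2-\delta(z)^2$. This function is even and nonnegative, and $Eg(\varepsilon)=1-R(0)\in[0,1]$. The density of $Z$ is $e^{-\theta^2/2}e^{\theta z}\phi(z)$. Pairing $z$ with $-z$ gives

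$$\begin{aligned}
E\delta(Z)&=e^{-\theta^2/2}E\{\delta(\varepsilon)\sinh(\theta\varepsilon)\}\ge0,\\
Eg(Z)&=e^{-\theta^2/2}E\{g(\varepsilon)\cosh(\theta\varepsilon)\}\ge e^{-\theta^2/2}\{1-R(0)\}\ge1-R(0)-\theta^2/2.
\end{aligned}\tag{B.2}$$

(The use of $\cosh\ge1$ is the classical way to bound the Gaussian measure of a shifted symmetric set from below.) Therefore

$$R(\theta)=1+2\theta^2-Eg(Z)-2\theta E\delta(Z)\le R(0)+5\theta^2/2.$$

*Result 3.* By (3.1) and integration by parts,

$$R(0)\le E\varepsilon^2I(|\varepsilon|\ge t)=2t\phi(t)+2\int_0^\infty\phi(t+u)\,du.$$

The last term is at most $e^{-t^2/2}$, because $\phi(t+u)\le e^{-t^2/2}\phi(u)$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Put $L=\log n$ and $B=2L+3/2$. Since $L>1/2$, we have $B\ge5/2$ and $B\ge1.6(1+L)$.

By (3.2) and $c\ge1$, we have $t\le\sqrt{2L}$ and $e^{-t^2/2}\le(c/n)\sqrt{1+L}$. Result 3 of Lemma 1 and the Cauchy–Schwarz inequality give

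$$R(0)\le\big(1+\sqrt{4L/\pi}\big)\sqrt{1+L}\;\frac cn\le\sqrt{1+4/\pi}\,(1+L)\,\frac cn\le\frac{Bc}{n},$$

because $\sqrt{1+4/\pi}<1.6$. Result 2 now gives $R(\theta)\le B(c/n+\theta^2)$, and result 1 gives $R(\theta)\le B$. Together these prove (3.3).

For any rule, the orthogonality of $\mathbf W$ gives $E\|\hat{\mathbf f}-\mathbf f\|^2=\sum_iR(\theta_i)$, so (3.4) follows from the definition of $\Lambda_{n,c}$. Finally, a minimax rule has $\Lambda_{n,c}$ no larger than that of the $\sqrt{2\log n}$-rule in its family, so it also satisfies (3.3). ∎

## APPENDIX D: PROOF OF THEOREM 3

This is the standard calculation of the oracle risk (Donoho, Johnstone, Kerkyacharian, and Picard 1995), which AF also follow. Let $m=n^{1/(2r+1)}$. By Theorem 2, it suffices to show that

$$R_o(\mathbf f)=\sum_i\min(\beta_i^2,1/n)=O(m/n).$$

If $s>2$, Hölder's inequality gives (3.5) with $s=2$ and the same $K$. So assume that $s\le2$, and put $a=s(r+1/2)-1>0$. Then $\|\boldsymbol\beta_j\|_s^s\le K^s2^{-ja}$ and $n^{s/2}=m^{a+1}$.

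Because $\min(x^2,1/n)\le|x|^sn^{s/2-1}$, level $j$ contributes at most

$$\frac mn\min\big\{2^j/m,\;K^s(m/2^j)^a\big\}.$$

Use the first bound when $2^j\le m$ and the second otherwise. The two geometric series sum to $O(m/n)$. The scaling coefficient adds at most $1/n$. ∎

## APPENDIX E: PROOF OF THEOREM 4

Since $\mathbf A\mathbf T=I_n$, we have $\mathbf A\boldsymbol\theta^*=\mathbf A\boldsymbol\theta$. The rows of $\mathbf A$ are orthonormal, so

$$\|\mathbf A\hat{\boldsymbol\theta}-\mathbf A\boldsymbol\theta\|\le\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|.$$

Also, $(\mathbf T\mathbf Y)_i\sim N(\theta_i^*,\sigma^2v_i)$. If $v_i=0$, the $i$th row of $\mathbf T$ vanishes and $\hat\theta_i=\theta_i^*=0$. Otherwise, rescaling by $\sigma\sqrt{v_i}$ turns the $i$th rule into a $t$-rule with unit noise variance. Apply (3.3) to each such coordinate and sum. ∎

## REFERENCES

Antoniadis, A., and Fan, J. (2001), "Regularization of Wavelet Approximations" (with discussion), *Journal of the American Statistical Association*, 96, 939–967.

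Donoho, D. L., and Johnstone, I. M. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1995), "Wavelet Shrinkage: Asymptopia?" (with discussion), *Journal of the Royal Statistical Society*, Ser. B, 57, 301–369.

Gao, H.-Y. (1998), "Wavelet Shrinkage Denoising Using the Non-Negative Garrote," *Journal of Computational and Graphical Statistics*, 7, 469–488.

Jiang, W., and Zhang, C.-H. (2013), "Adaptive Threshold Estimation by FDR," arXiv:1312.7840.

Johnstone, I. M., and Silverman, B. W. (2004), "Needles and Straw in Haystacks: Empirical Bayes Estimates of Possibly Sparse Sequences," *Annals of Statistics*, 32, 1594–1649.

She, Y. (2009), "Thresholding-Based Iterative Selection Procedures for Model Selection and Shrinkage," *Electronic Journal of Statistics*, 3, 384–415; arXiv:0812.5061.

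Zhang, C.-H., and Zhang, T. (2012), "A General Theory of Concave Regularization for High-Dimensional Sparse Estimation Problems," *Statistical Science*, 27, 576–593.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.
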